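# LOCAL-GLOBAL SHORTEST PATH ALGORITHMS WITH AN INEXACT LOCAL STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local-global algorithms estimate shortest distances from the distances between each node and a few seed sets. When these local distances are exact, about $n^{1/c}$ seed sets give distortion $2c-1$. Recent work computes them with a graph neural network (GNN) instead. We ask what can be guaranteed when the local step is accurate only to a factor $\kappa>1$. Suppose that the seed sets are chosen in $p$ adaptive phases, and that each reported distance comes with a seed that justifies it. For fixed $\kappa$ and $p$, we prove that the optimal distortion is $\kappa^{(p!\,c)^{1/p}}$, up to a factor $O(c)$. It is thus about $\kappa^{c}$ for one phase and $\kappa^{\sqrt{2c}}$ for two. Polylogarithmic dimension and distortion can be achieved with $O(\log\log n)$ phases and require $\Omega(\log\log n/\log\log\log n)$. If the local step reports only distances, the optimal distortion is $\kappa^{\Theta(c)}$ for any number of phases. On Erdős–Rényi graphs, by contrast, one phase gives distortion $O(\kappa c)$.

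## 1 INTRODUCTION

A standard way to answer distance queries on a large network is to precompute a short embedding of each node. In a *local step*, one chooses seed sets and records the distance from every node to each set. In a *global step*, one combines the embeddings of two nodes to estimate their distance. The idea goes back to Bourgain (1985). For every integer $c\ge1$, about $n^{1/c}$ random seed sets give distortion $2c-1$ on any graph with $n$ nodes (Matoušek, 1996; Das Sarma et al., 2010).

Awasthi et al. (2022) used this scheme to design neural architectures. Anonymous (n.d.) proved better bounds for most pairs of nodes in Erdős–Rényi (ER) graphs, and proposed replacing breadth-first search in the local step by a trained GNN. Le et al. (2026) extended this work to inhomogeneous random graphs. The distortion theorems in these two papers assume exact local distances, which a trained GNN does not provide. This leaves a basic question: *how much of the guarantee survives an inexact local step, and can the rest of the algorithm compensate?*

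Approximate distances have been used as a black box elsewhere. Becker et al. (2020) and Rozhoň et al. (2022) build low-diameter decompositions from them, and the latter also build $\ell_1$ embeddings. Both require accuracy $1+1/\mathrm{polylog}\,n$. The closest work is that of Andoni et al. (2026), who reduce spanner construction to batch $\kappa$-approximate nearest neighbor search. They show that a reduction which learns $o(n^{1+1/c}/c)$ pairs incurs distortion $\Omega(\kappa c)$. That bound is linear in $c$ and does not depend on adaptivity. We count seed sets, and find an exponential loss whose size is determined by adaptivity. Trade-offs between rounds and stretch are also known in streaming and parallel models (Ahn et al., 2012; Biswas et al., 2021), where the obstacle is memory.

**Theoretical contributions.** Call a seed that lies within the reported distance a *witness*. For fixed $\kappa>1$ and $p$, and with $n^{1/c}$ seed sets, the optimal worst-case distortion is as follows. The first row is tight up to a factor $O(c)$.

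| Local step | One phase | Two phases | $p$ phases |
|---|---|---|---|
| With witnesses | $\kappa^{c}$ | $\kappa^{\sqrt{2c}}$ | $\kappa^{(p!\,c)^{1/p}}$ |
| Without witnesses | $\kappa^{\Theta(c)}$ | $\kappa^{\Theta(c)}$ | $\kappa^{\Theta(c)}$, even for unbounded $p$ |

The lower bounds allow arbitrary seed sets and a global step that reads the embeddings of all nodes. In particular, a one-phase algorithm can have distortion polynomial in $c$ only if $\kappa=1+O(\log c/c)$.

**Methodological contributions.** We give a local-global algorithm that attains the first row by using the witnesses of one phase to form the seed sets of the next. With any constant accuracy and $O(\log\log n)$ phases, it has polylogarithmic dimension and distortion. Its global step reads only the embeddings of the two queried nodes.

**Notation.** Graphs are undirected, have positive edge lengths, and have node set $V=\{1,\dots,n\}$ with $n\ge3$. Except in Section 4.2 they are connected, with nonzero distances in $[1,\Phi]$. We write $d(u,S)=\min_{s\in S}d(u,s)$ and $N_t(u)=\{w:d(u,w)\le t\}$. An event holds *w.h.p.* if its probability tends to 1 as $n\to\infty$.

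## 2 INEXACT LOCAL STEPS AND MULTI-PHASE ALGORITHMS

### 2.1 Accuracy, phases and distortion

**Local step.** Given a nonempty seed set $S$, a *$\kappa$-accurate* local step returns a value $x_u(S)$ for every node $u$, with
$$d(u,S)\le x_u(S)\le\kappa\, d(u,S).$$
Two-sided multiplicative errors take this form after rescaling. A local step *with witnesses* also returns a seed $\sigma_u(S)\in S$ with $d(u,\sigma_u(S))\le x_u(S)$. Subject to these conditions, the answers may depend on the graph and on all seed sets submitted so far.

A special case is a *fixed predictor*. This is a table $f$ with $d\le f\le\kappa d$, such as the node-to-seed predictions of a trained model. Here $x_u(S)=\min_{s\in S}f(u,s)$, and $\sigma_u(S)$ is a minimizer, with ties broken in an order fixed for each $u$.

**Algorithms.** A *$p$-phase algorithm of dimension $D$* knows $n,\kappa,\Phi$ and sees the graph only through the local step. In each of $p$ phases it submits a batch of seed sets, chosen using its random coins and the earlier answers. It submits at most $D$ sets in total and then outputs estimates $\tilde d(u,v)$. It has *distortion $\alpha$* if, for every graph, every valid local step and every pair $u\ne v$,
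$$\mathbb P\big(d(u,v)\le\tilde d(u,v)\le\alpha\, d(u,v)\big)\ge 2/3 .$$
Our lower bounds apply to this weak requirement. Our upper bounds hold for all pairs simultaneously.

### 2.2 An algorithm that uses its witnesses

A *clustering* is a partial map $\pi:V\to V$ that sends a node to its *center*. The basic operation is a version of the cluster sampling of Baswana and Sen (2007).

> **Merge$(\pi,q,\theta)$.** Mark each center independently with probability $q$. Submit the set $S$ of all nodes whose center is marked. Return the clustering $\pi'(w)=\pi(\sigma_w(S))$, defined for those $w$ with $x_w(S)\le\theta$. If $S$ is empty, return the empty clustering.

Fix integers $p\ge1$ and $J\ge0$. Let $c=\binom{p+J}{p}$, $m=n^{1/c}$ and $L=30\ln n$. For $l,j\ge0$, define
$$M(l,j)=L\,m^{\binom{l+j}{l}},\qquad \tau(l,j)=\Big(2\tbinom{l+j}{l}-1\Big)\kappa^{j+1}.$$
Set $t(l,0)=\kappa$, and $t(l,j)=\kappa(\tau(l,j-1)+1)$ for $j\ge1$. The index $l$ counts the phases that remain.

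> **Algorithm 1: Multi-Phase Local-Global Algorithm**
>
> *Local steps.* For each scale $r\in\{1,2,4,\dots,2^{\lceil\log_2\Phi\rceil}\}$ in parallel:
>
> 1. Start with a list containing only the pair $(\mathrm{id}_V,J)$.
> 2. For $l=p,p-1,\dots,2$, use one phase to replace each $(\pi,j')$ in the list by $(\pi,0)$ and the pairs
> $$\Big(\mathrm{Merge}\big(\pi,\tfrac{L}{2M(l,j-1)},\,t(l,j)r\big),\ j\Big),\qquad 1\le j\le j'.$$
> 3. In the last phase, for each $(\pi,j')$ in the list and each $0\le j\le j'$, output $\lceil L^2m\rceil$ independent runs of $\mathrm{Merge}(\pi,1/M(1,j),t(1,j)r)$.
>
> *Global step.* Let $r$ be the least scale at which $u$ and $v$ have the same center in some output clustering. Return $\tilde d(u,v)=2\tau(p,J)r$, or $\infty$ if there is no such scale.

Step 3 isolates a common center, as in the sketch of Das Sarma et al. (2010), which builds on Thorup and Zwick (2005).

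## 3 UPPER AND LOWER BOUNDS ON THE DISTORTION

Throughout this section, the local step is $\kappa$-accurate and has witnesses.

### 3.1 Upper bound

**Theorem 3.1.** *Let $1\le p\le\log_2n$, $J\ge0$ and $c=\binom{p+J}{p}$. Algorithm 1 has $p$ phases and dimension $O(c\,n^{1/c}\log^2n\,\log(2\Phi))$. With probability at least $1-1/n$, all pairs $u\ne v$ satisfy*
$$d(u,v)\le\tilde d(u,v)\le 8c\,\kappa^{J+1}d(u,v).$$

**Idea of the proof.** We count the centers used by nodes near $u$, at $J+1$ radii whose ratios are roughly $\kappa$. Take the first radius at which the count is at most its budget $M(l,j)$. The count at the previous radius is then large, so a sparse sample of centers still has a cluster close to $u$. Merging into the sampled clusters reduces the count to $M(l-1,j)$. The exponents of the budgets obey Pascal's rule, which produces $\binom{p+J}{p}$. The complete proof is in Appendix A.

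### 3.2 Lower bound

In all lower bounds, $D\ge1$ is the dimension and
$$B=\lceil 1000\,D\ln^2 n\rceil .$$

**Theorem 3.2.** *Let $\kappa>1$, and let $p\ge1$ and $h\ge0$ be integers with*
$$\log_Bn\ \ge\ \min\Big\{(h+1)^p,\ \tbinom hp+p(h+1)^{p-1}\Big\}.$$
*Every $p$-phase algorithm of dimension $D$ has distortion at least $\kappa^{h+1}$, already for $\Phi=\kappa^{h+1}$. If the local step is restricted to fixed predictors, the distortion is at least $\kappa^{(h+1)/p}$.*

**Idea of the proof.** Give each of two adjacent nodes its own shells of leaves at distances $\kappa,\kappa^2,\dots,\kappa^h$, with each shell much larger than the previous one. A blindly chosen seed set that meets a shell of one node is likely to meet the next shell of the other. The local step can then answer without using the edge between the two nodes.

This works for one phase, after which the algorithm can identify both nodes. To gain another phase, we give every existing node its own shells. This is a round elimination argument in the spirit of Miltersen et al. (1998). The constant $p!$ appears because, at a given scale, most nodes have no close neighbor that needs hiding. The probabilistic input is the following lemma.

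**Lemma 3.3.** *Suppose $B\le n$. Assign a list of values to a finite set of positions by a uniformly random bijection. Let $P$ be a nonempty set of positions, and let $Q_1,\dots,Q_k$, with $k\le n$, be sets of at least $B|P|/2$ positions each. With probability at least $1-7\ln n/B$, every $Q_i$ contains a value that is at most all values in $P$.*

*Proof.* Generate the bijection by giving the positions independent uniform labels in $[0,1]$ and assigning the values in increasing order of label. Let $\theta=6\ln n/(B|P|)$. Some label in $P$ is below $\theta$ with probability at most $6\ln n/B$. Some $Q_i$ has no label below $\theta$ with probability at most $n\cdot n^{-3}\le\ln n/B$. Outside these two events the conclusion holds. □

The complete proof of Theorem 3.2 is in Appendix B. Together, the two theorems determine the trade-off.

**Corollary 3.4.** *Fix $\kappa>1$ and let $\Phi=n$.*

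*(a) Fix $p$ and a real $c\ge1$. For all large $n$, the optimal distortion $\alpha$ of $p$-phase algorithms of dimension $n^{1/c}$ satisfies*
$$\kappa^{(p!\,c)^{1/p}-2\cdot p!-1}\ \le\ \alpha\ \le\ 8(p+1)c\ \kappa^{(p!\,c)^{1/p}+1}.$$

*(b) For dimension and distortion to be simultaneously polylogarithmic, $\lceil\log_2\log_2n\rceil$ phases suffice and $(1-o(1))\log\log n/\log\log\log n$ phases are necessary.*

*Proof.* (a) Take the least $J$ with $\binom{p+J}{p}>c$. Then $J^p/p!\le\binom{p+J-1}{p}\le c$ and $\binom{p+J}{p}\le(p+1)c$. Theorem 3.1 gives the upper bound.

For the lower bound, let $H=\lfloor(p!\,c)^{1/p}\rfloor-2\cdot p!$. We may assume $H\ge1$. Then
$$\tbinom{H-1}{p}+pH^{p-1}+1\le \frac{H^p}{p!}+2pH^{p-1}\le\frac{(H+2\cdot p!)^p}{p!}\le c .$$
Since $\log_Bn\ge c-1$ for large $n$, Theorem 3.2 applies with $h=H-1$.

(b) Take $p=J=\lceil\log_2\log_2n\rceil$ in Theorem 3.1, so that $\log_2n\le c\le4\log_2^2n$. Conversely, a polylogarithmic distortion is less than $\kappa^{h+1}$ for some $h=O(\log\log n)$. Theorem 3.2 then forces $(h+1)^p>\log_Bn=\Omega(\log n/\log\log n)$. □

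Edge lengths are used only to obtain the sharp constant in the exponent.

**Proposition 3.5.** *Fix $\kappa>1$ and $p$. There is a constant $C$ such that the following holds for every integer $\Delta\ge2$, every $c\ge C(\ln\Delta)^p$ and all large $n$. On unweighted trees with at most $n$ nodes, every $p$-phase algorithm using at most $n^{1/c}$ seed sets has distortion at least $\Delta$.*

*Proof.* See Appendix C.

## 4 LOCAL STEPS WITHOUT WITNESSES

The GNN-based embeddings of Anonymous (n.d.) store distances only. We now consider local steps that return just the values $x_u(S)$.

### 4.1 Worst-case graphs

**Theorem 4.1.** *Let $\kappa>1$, and let $h\ge2$ be an integer with $B^h\le n$. Without witnesses, every algorithm of dimension $D$ has distortion at least $\kappa^{h-1}$, for any number of phases and already for $\Phi=\kappa^{h-1}$.*

**Idea of the proof.** We place the nodes randomly at the leaves of a $B$-ary tree. For each seed set, the local step reveals the subtrees around the seeds, up to the greatest height at which they cover a negligible fraction of the leaves. It does not reveal where those subtrees lie. Every other distance to the seed set is then predictable within a factor $\kappa$. The complete proof is in Appendix D.

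One phase already matches this bound up to a constant in the exponent. Fix an integer $c\ge1$. For each $j=1,\dots,c$, draw $\lceil24n^{1/c}\ln n\rceil$ seed sets, including each node independently with probability $\frac12n^{-j/c}$. Discard empty sets and define
$$\hat d(u,v)=\max_S\max\big\{x_v(S)/\kappa-x_u(S),\ x_u(S)/\kappa-x_v(S)\big\}.\tag{1}$$
The triangle inequality gives $\hat d\le d$. The next statement is the argument of Matoušek (1996) with the errors carried through.

**Proposition 4.2.** *With probability at least $1-1/n$, all pairs satisfy $\hat d(u,v)\ge d(u,v)/(2c\kappa^{2c-1})$.*

*Proof.* Fix $u\ne v$. Let $a_0=0$ and $a_j=\kappa^2a_{j-1}+\kappa\delta$, with $\delta$ chosen so that $a_c=d(u,v)/2$. Then $\delta\ge d(u,v)/(2c\kappa^{2c-1})$.

Take the least $j\ge1$ for which both $N_{a_j}(u)$ and $N_{a_j}(v)$ have at most $n^{j/c}$ nodes. Then $j\le c$, and by symmetry we may assume $|N_{a_{j-1}}(u)|\ge n^{(j-1)/c}$. The balls $N_{a_{j-1}}(u)$ and $N_{a_j}(v)$ are disjoint. A set of rate $\frac12n^{-j/c}$ therefore meets the first and misses the second with probability at least $n^{-1/c}/8$. Such a set gives $\hat d(u,v)\ge a_j/\kappa-\kappa a_{j-1}=\delta$. All sets fail with probability at most $n^{-3}$, and we sum over pairs. □

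### 4.2 Erdős–Rényi graphs

On the random graphs studied by Anonymous (n.d.), local errors do not compound.

**Proposition 4.3.** *Fix $\lambda>1$ and an integer $c\ge1$, and let $G\sim\mathrm{ER}_n(\lambda/n)$. W.h.p., every connected pair satisfies $\hat d(u,v)\ge d(u,v)/(C_\lambda\kappa c)$, where $C_\lambda$ depends only on $\lambda$. Here the maximum in (1) ranges over the sets that meet the component of $u$ and $v$.*

*Proof.* See Appendix E.

## 5 CONCLUSION

With an exact local step, distortion $2c-1$ needs neither witnesses nor adaptive seeds. With any constant error, both are needed to avoid distortion exponential in $c$. Given witnesses, $p$ phases reduce the exponent from $c$ to $(p!\,c)^{1/p}$, and this is optimal. For learned local steps, this suggests predicting a nearby seed along with each distance and using it to choose the next seed sets.

**Limitations and future work.** The results concern worst-case multiplicative errors, and we have not tested them on trained networks. The lower bounds assume that the algorithm has no other access to the edges. The proofs of Theorem 4.1, Proposition 3.5 and the sharp form of Theorem 3.2 use local steps that depend on the history. Three gaps remain: the factor $c$ in Corollary 3.4(a), the factor $\log\log\log n$ in Corollary 3.4(b), and the exponent between $c$ and $2c$ without witnesses.

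## REFERENCES

K. J. Ahn, S. Guha, and A. McGregor. Graph sketches: sparsification, spanners, and subgraphs. In *PODS*, 2012.

A. Andoni, M. Paez, K. Singal, and T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

Anonymous. Local-global shortest path algorithms on random graphs, enhanced with GNNs. Manuscript, n.d.

P. Awasthi, A. Das, and S. Gollapudi. Beyond GNNs: An efficient architecture for graph problems. In *AAAI*, 2022.

S. Baswana and S. Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures & Algorithms*, 30(4), 2007.

R. Becker, Y. Emek, and C. Lenzen. Low diameter graph decompositions by approximate distance computations. In *ITCS*, 2020.

A. S. Biswas, M. Dory, M. Ghaffari, S. Mitrović, and Y. Nazari. Massively parallel algorithms for distance approximation and spanners. In *SPAA*, 2021.

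J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

A. Das Sarma, S. Gollapudi, M. Najork, and R. Panigrahy. A sketch-based distance oracle for web-scale graphs. In *WSDM*, 2010.

M. Le, L. Ruiz, and S. Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.

J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel Journal of Mathematics*, 93, 1996.

P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

O. Riordan and N. Wormald. The diameter of sparse random graphs. *Combinatorics, Probability and Computing*, 19, 2010.

V. Rozhoň, M. Elkin, C. Grunau, and B. Haeupler. Deterministic low-diameter decompositions for weighted graphs and distributed and parallel applications. arXiv:2204.08254, 2022.

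M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.

## A PROOF OF THEOREM 3.1

For $l,j\ge1$, Pascal's rule gives
$$t(l,j)+\tau(l-1,j)\le\tau(l,j),\qquad \frac{L\,M(l,j)}{M(l,j-1)}=M(l-1,j).\tag{2}$$

**Dimension.** After $i$ phases, the entries of a list correspond to sequences $J\ge j_1\ge\dots\ge j_i\ge0$. There are $\binom{J+i}{i}\le c$ of these. Each scale therefore uses at most $pc+c\lceil L^2m\rceil$ seed sets.

**The estimate is never too small.** A call to Merge with threshold $\theta$ increases the largest node-to-center distance by at most $\theta$. Consider an entry $(\pi,j)$ with $l$ phases remaining. The thresholds used along any chain of its descendants sum to at most $\tau(l,j)r$. This follows by induction on $l$ from (2), the identity $t(1,0)=\tau(l,0)=\kappa$, and the monotonicity of $\tau$ in $j$. In an output clustering, every clustered node is thus within $\tau(p,J)r$ of its center. Hence $\tilde d\ge d$.

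**An invariant.** Fix $u\ne v$ and the scale $r$ with $d(u,v)\le r<2d(u,v)$. For a clustering $\pi$, let $A_\pi(a)$ be the set of centers of the clustered nodes in $N_{ar}(u)$. Call $(\pi,j)$ *$l$-good* if $\pi(u)$ and $\pi(v)$ are defined and
$$|A_\pi(\tau(l,j))|\le M(l,j).\tag{3}$$
The initial pair is $p$-good, because $M(p,J)=Ln$.

Suppose $l$ phases remain and the list contains an $l$-good pair $(\pi,j')$. Condition on everything so far. Let $j\le j'$ be the least nonnegative index satisfying (3), and put $A'=A_\pi(\tau(l,j))$. If $j\ge1$, put $A=A_\pi(\tau(l,j-1))\subseteq A'$, so that $|A|>M(l,j-1)$.

For $j\ge1$, let $\pi'$ be the result of Merge with threshold $t(l,j)r$. Two facts hold for any valid answers.

1. If a center in $A$ is marked, then $d(u,S)$ and $d(v,S)$ are at most $(\tau(l,j-1)+1)r$. Hence $\pi'(u)$ and $\pi'(v)$ are defined.
2. Every element of $A_{\pi'}(\tau(l-1,j))$ is a marked element of $A'$. Indeed, by (2), a $\pi'$-clustered node within $\tau(l-1,j)r$ of $u$ has its witness within $\tau(l,j)r$ of $u$.

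**Phases with $l\ge2$.** If $j=0$, then $(\pi,0)$ is $(l-1)$-good, since $\tau(l,0)$ and $M(l,0)$ do not depend on $l$.

If $j\ge1$, the marking probability is $L/(2M(l,j-1))$. No center of $A$ is marked with probability at most $e^{-L/2}$. By (2), the expected number of marked centers in $A'$ is at most $M(l-1,j)/2$. By the Chernoff bound, this number exceeds $M(l-1,j)$ with probability at most $e^{-M(l-1,j)/6}\le e^{-L/6}$. Outside these two events, Facts 1 and 2 show that $(\pi',j)$ is $(l-1)$-good.

**The last phase.** If $j=0$, put $A=\{\pi(v)\}\subseteq A'$. Call a run successful if exactly one center of $A'$ is marked and it lies in $A$. A successful run has $\pi'(u)=\pi'(v)$:

- For $j\ge1$, this follows from Facts 1 and 2, because $\tau(0,j)\ge1$.
- For $j=0$, the node $v$ is a seed and so is its own witness. Also $x_u(S)\le\kappa r$, so the witness of $u$ has a marked center in $A'$. That center must be $\pi(v)$.

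With $q=1/M(1,j)$, a run succeeds with probability
$$|A|\,q(1-q)^{|A'|-1}\ge\frac{|A|}{eM(1,j)}\ge\frac1{eLm}.$$
All runs fail with probability at most $e^{-L/e}$.

Each phase therefore fails for this pair with probability at most $2e^{-L/6}=2n^{-5}$. A union bound over phases and pairs leaves probability at least $1-1/n$ that none fails. In that case $\tilde d(u,v)\le2\tau(p,J)r\le8c\kappa^{J+1}d(u,v)$ for all pairs. □

## B PROOF OF THEOREM 3.2

**Sizes.** Set $g_0\equiv0$ and $G_{-1}=G_0=0$. For $l\ge1$ and $1\le j\le h$, define
$$g_l(0)=0,\qquad g_l(j)=1+G_{l-2}+g_{l-1}(j-1)+g_l(j-1),\qquad G_l=G_{l-1}+g_l(h).\tag{4}$$
Since $G_{l-2}+g_{l-1}(j-1)\le G_{l-1}$, we have $g_l(h)\le h(1+G_{l-1})$. Hence $1+G_l\le(h+1)^l$.

Moreover $g_1(j)=j$, and $g_l(j)=j(1+G_{l-2})+\sum_{i<j}g_{l-1}(i)$. Induction on $l$ gives $g_l(j)\le\binom jl+(l-1)(h+1)^{l-1}$. It follows that $1+G_p\le\binom hp+p(h+1)^{p-1}$. The hypothesis of the theorem therefore implies $2B^{G_p}\le B^{1+G_p}\le n$. In particular, $B\le n$ and $h\le\ln n$.

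**The graph.** Let $\Delta=\kappa^{h+1}$, and choose $\rho$ uniformly from $\{1,\Delta\}$. Let $X_0$ be an edge $u_0v_0$ of length $\rho$.

Let $Y_l$ be a star with $B^{g_l(j)}-B^{g_l(j-1)}$ edges of length $\kappa^j$ for each $j=1,\dots,h$. Write $|y|$ for the distance from $y\in Y_l$ to the center. Form the tree $X_l$ by attaching a copy of $Y_l$, at its center, to every node of $X_{l-1}$. As a set, $X_l=X_{l-1}\times Y_l$, so $|X_l|=2B^{G_l}$.

Let $d$ be the minimum of $\Delta$ and the tree distance on $X_p$. Add $n-|X_p|$ padding nodes at distance $\Delta$ from all others. This metric is the shortest path metric of a weighted complete graph. The padding nodes have fixed names. The nodes of $X_p$ receive the remaining names through a uniformly random bijection $\phi$, independent of $\rho$.

**Blocks.** The *$l$-block* of a node $z\in X_l$ is the subtree $\{z\}\times Y_{l+1}\times\dots\times Y_p$, rooted at $z$. Its *name table* is the map $\phi(z,\cdot)$. Each padding node is its own block.

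Let $\mathcal F_l$ be the unordered set of name tables of the nodes of $X_l$. Then $\mathcal F_p$ is deterministic, and $\mathcal F_{l-1}$ determines $\mathcal F_l$. Given $\mathcal F_l$ and $\rho$, the tables are matched to $X_l$ by a uniformly random bijection.

Let $d_l$ equal $d$ within $l$-blocks and $\Delta$ between different $l$-blocks. Then $d_l\ge d$. As a function of names, $d_l$ is determined by $\mathcal F_l$.

**Claim.** *Let $1\le l\le p$. Condition on $\mathcal F_l$ and $\rho$, and fix a set $S$ of names. With probability at least $1-7\ln^2n/B$, the following holds:*

> $(*)$ *If a node $w$ and a seed $s$ lie in different $(l-1)$-blocks and $d(w,s)<\kappa^h$, then the $(l-1)$-block of $w$ contains a seed $s'$ with $d(w,s')\le\kappa\, d(w,s)$.*

*Proof.* For $(z,y)\in X_l$, let $\omega(z,y)$ be the tree distance from $(z,y)$ to the nearest seed in its own $l$-block, or $\infty$ if there is none. This value depends only on the name table. The values $\omega$ are therefore assigned to $X_l$ by a uniformly random bijection.

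Fix $1\le j\le h$. Let $W_j=X_0$ if $l=1$, and otherwise let $W_j=X_{l-2}\times\{y\in Y_{l-1}:|y|<\kappa^j\}$. A node of $X_{l-1}\setminus W_j$ is a leaf of $X_{l-1}$ whose edge has length at least $\kappa^j$. Put
$$P_j=W_j\times\{y\in Y_l:|y|<\kappa^j\}.$$
By (4), $|P_j|=2B^{g_l(j)-1}$. For each $z\in X_{l-1}$, the set $Q_{z,j}=\{(z,y):|y|\le\kappa^j\}$ has $B^{g_l(j)}=B|P_j|/2$ elements. By Lemma 3.3 and a union bound over $j$, with the claimed probability,
$$\min_{Q_{z,j}}\omega\le\min_{P_j}\omega\qquad\text{for all }z,j.\tag{5}$$

Now take $w,s$ as in $(*)$. Let $w$ lie in the $(l-1)$-block of $z$, and let $s$ lie in the $l$-block of $(z',y')$, where $z'\ne z$. Since $d(w,s)<\Delta$, it is a tree distance. Thus
$$d(w,s)\ge d(w,z)+\beta+\omega(z',y'),\qquad\text{where }\beta=d(z,z')+|y'|\in[1,\kappa^h).$$
Choose $j$ with $\kappa^{j-1}\le\beta<\kappa^j$. Then $(z',y')\in P_j$. By (5), the block of $z$ contains a seed $s'$ with
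$$d(w,s')\le d(w,z)+\kappa^j+\omega(z',y')\le\kappa\, d(w,s).\qquad\square$$

**The local step.** Consider an *ideal execution* in which phase $i$ is answered using exact nearest seeds for $d_{p-i}$, with ties broken by name. Put $l=p-i+1$. The seed sets of phase $i$ are determined by $\mathcal F_l$ and the coins of the algorithm, so the Claim applies to each of them. With probability at least $1-7D\ln^2n/B>0.99$, property $(*)$ holds for every submitted set.

Under $(*)$ we have $d_{l-1}(w,S)\le\kappa\, d(w,S)$ for every $w$. Indeed, a nearest seed either lies in the block of $w$, or is at distance at least $\kappa^h=\Delta/\kappa$, or is covered by $(*)$. Since also $d_{l-1}\ge d$, the ideal values and witnesses are valid.

The actual local step gives the ideal answers when they are valid, and exact answers otherwise. The actual and ideal executions agree with probability at least $0.99$.

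In the ideal execution, $\tilde d(\phi(u_0),\phi(v_0))$ is independent of $\rho$. If $\alpha<\Delta$, the intervals $[1,\alpha]$ and $[\Delta,\alpha\Delta]$ are disjoint. The actual estimate is then correct with probability at most $0.51$. For some fixed $(\phi,\rho)$ it is correct with probability below $2/3$, which proves the first assertion.

**Fixed predictors.** Carry out the construction with $\gamma=\kappa^{1/p}$ in place of $\kappa$, so that $\Delta=\gamma^{h+1}$. Let $k(w,s)$ be the number of indices $i\in\{0,\dots,p-1\}$ for which $w$ and $s$ lie in different $i$-blocks. Define
$$f(w,s)=\min\{\Delta,\ \gamma^{k(w,s)}d(w,s)\}.$$
Then $d\le f\le\kappa d$. Break ties at values below $\Delta$ by smaller $k$ and then by name. Break ties at $\Delta$ by name.

The ideal execution now answers phase $p-l+1$ using $f$ within $(l-1)$-blocks and $\Delta$ between them. These answers are determined by $\mathcal F_{l-1}$, so the Claim applies as before.

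Suppose $(*)$ holds and a seed $s$ outside the block of $w$ has $f(w,s)<\Delta$. Then $k(w,s)\ge p-l+1$ and $d(w,s)<\gamma^h$. The seed $s'$ provided by $(*)$ has $k(w,s')\le p-l$, so $f(w,s')\le f(w,s)$ and $s'$ is preferred to $s$. The predictor therefore gives the ideal answers, and the preceding argument yields distortion at least $\gamma^{h+1}$. □

## C PROOF OF PROPOSITION 3.5

We modify Appendix B, taking $D=n^{1/c}$ and using neither truncation nor padding. Let $X_0$ be a path with $\Delta$ edges. Given $X_{l-1}$ with diameter $\Delta_{l-1}$, set
$$R=\lceil\kappa\Delta_{l-1}/(\kappa-1)\rceil,\qquad a=\lceil\log_\kappa(B|X_{l-1}|)\rceil .$$
Let $Y_l$ be a rooted unweighted tree of depth $R$ with exactly $(i+1)^a$ nodes at depth at most $i$, for each $i\le R$. Attach a copy to every node of $X_{l-1}$ to form $X_l$.

All depths $R$ are $O_{\kappa,p}(\Delta)$. Hence $\ln(B|X_l|)\le O_{\kappa,p}(\ln\Delta)\cdot\ln(B|X_{l-1}|)$. Since $B|X_0|\le n^{2/c}$ for large $n$, a sufficiently large $C$ ensures $B|X_p|\le n$.

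Within $(l-1)$-blocks, let $d_{l-1}=d$. For $w,s$ in the blocks of distinct $z,z'\in X_{l-1}$, let
$$d_{l-1}(w,s)=d(w,z)+\Delta_{l-1}+d(z',s).$$
Again $d_{l-1}\ge d$, and it is determined by $\mathcal F_{l-1}$.

For each integer $i\ge0$ with $\kappa(i+1)\le R$, apply Lemma 3.3 to
$$P_i=X_{l-1}\times\{y:|y|\le i\},\qquad Q_{z,i}=\{(z,y):|y|\le\kappa(i+1)\}.$$
Here $|Q_{z,i}|\ge\kappa^a(i+1)^a\ge B|P_i|$. For large $n$ there are at most $\ln n$ values of $i$, so the analogue of (5) holds with the same probability.

Suppose the nearest seed $s$ to $w$ lies outside the $(l-1)$-block of $w$, in the $l$-block of $(z',y')$. Let $i=|y'|$, so that $\beta\ge i+1$ in the notation of the Claim. There are two cases.

- If $\kappa(i+1)\le R$, then (5) gives a seed in the block of $w$ within distance $\kappa\, d(w,s)$.
- Otherwise $\Delta_{l-1}+i\le\kappa(i+1)\le\kappa\beta$, so $d_{l-1}(w,s)\le\kappa\, d(w,s)$.

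The ideal execution is thus valid with probability at least $0.99$. Its output is determined by $\mathcal F_0$ and the coins. Given $\mathcal F_0$, the names of two adjacent nodes of $X_0$ have the same joint law as the names of its two ends. If $\alpha<\Delta$, the success probabilities for these two pairs sum to at most $1.02<4/3$. □

## D PROOF OF THEOREM 4.1

**The graph.** Take the $n_0=B^h$ leaves of a complete ordered $B$-ary tree of height $h$. Two leaves whose lowest common ancestor has height $k\ge1$ are at distance $\kappa^{k-1}$. Name the leaves uniformly at random. A *subtree* will mean all descendants of a tree node.

Add padding nodes with fixed names at distance $\kappa^{h-1}$ from all others. Their answers are known in advance, as are the answers to sets containing no leaf. We may therefore assume that every seed set is a nonempty set of leaves, and that sets are submitted one at a time.

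**The ideal execution.** We maintain a partition of the leaves into subtrees, called *pieces*. Each piece is recorded as an ordered tree with named leaves, without its position in the full tree. Initially all pieces are singletons.

Put $\varepsilon=1/(100D)$. Given $S$, let $s_i$ be the number of pieces of height at most $i$ that meet $S$. Let $j$ be the largest $i\in\{0,\dots,h\}$ with $s_iB^i\le\varepsilon n_0$, or $0$ if there is none. Then $j<h$, and
$$s_iB^i>\varepsilon n_0\qquad\text{for }j<i\le h.\tag{6}$$
For each piece of height at most $j$ that meets $S$, make its enclosing subtree of height $j$ a piece, absorbing the pieces inside it. This adds at most $\varepsilon n_0$ leaves to the non-singleton pieces. These pieces therefore never cover more than $n_0/100$ leaves.

If the new piece of $u$ meets $S$, return $d(u,S)$, which that piece determines. Otherwise let $i$ be its height, and return
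$$x_u(S)=\kappa^{k-1},\qquad k=\min\{h,\max\{i+1,j+2\}\}.$$

All answers are determined by the recorded pieces and the seed sets. Given the coins and the history of pieces, the naming is uniform among those in which every current piece occurs as a subtree. This follows by induction: $j$ is determined before the update, and a naming leads to a given updated partition exactly when it contains the pieces of that partition.

**Validity.** After the update, every seed lies in a piece of height at least $j$. If the piece of $u$ has no seed, the lowest subtree containing $u$ and a seed therefore has height at least $\max\{i+1,j+1\}\ge k-1$. Hence $x_u(S)\le\kappa\, d(u,S)$.

The inequality $x_u(S)\ge d(u,S)$ is immediate when $k=h$. For the other cases, it suffices that every subtree $T$ of height $k\ge j+2$ that is not contained in an old piece has a seed.

Fix the position $T$. Generate the naming by placing the old pieces in order of decreasing height, each into a uniformly random vacant subtree of its height. Among singletons, place the seeds first. The number of choices at each step does not depend on earlier choices, so the result is uniform.

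Condition on the placement of the pieces of height at least $k$, and suppose $T$ is still vacant. Each later piece lands in $T$ with probability equal to the fraction of vacant leaves that lie in $T$. For a non-singleton piece this is at most $2B^k/n_0$.

Let $Z$ be the sum of $|K|B^{1-k}$ over the non-singleton pieces $K$ that land in $T$, where $|K|$ counts leaves. Each weight $|K|B^{1-k}$ is at most 1, and the weights of all these pieces, wherever they land, sum to at most $n_0B^{1-k}/100$. Successive conditioning and the bound $e^x-1\le2x$ on $[0,1]$ give $\mathbb Ee^Z\le e^{B/25}$. Thus $\mathbb P(Z\ge B/2)\le e^{-B/4}$.

Suppose $Z<B/2$ and $T$ receives no seed. Then each of the $s_{k-1}$ seeded pieces of height below $k$ missed $T$ at a time when at least half of $T$ was vacant. By (6), this has probability at most
$$\big(1-B^k/(2n_0)\big)^{s_{k-1}}\le e^{-\varepsilon B/2}\le n^{-5}.$$
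There are at most $n$ positions $T$ and at most $n$ seed sets. The ideal execution is therefore valid with probability at least $1-2n^{-3}$. The actual local step follows it while it is valid, and answers exactly afterwards.

**Indistinguishability.** In the ideal execution, let $U$ be the set of names that end in singleton pieces, so $|U|\ge0.99n_0$. Draw a uniformly random ordered pair of leaves at distance $1$, or alternatively at distance $\kappa^{h-1}$. In either case each member is a uniform leaf, so both names lie in $U$ with probability at least $0.98$.

Given the history, the law of the naming is invariant under permutations of $U$. Conditionally on lying in $U$, the pair is therefore uniform among distinct pairs of $U$ in both cases. If $\alpha<\kappa^{h-1}$, no estimate is correct for both distances. The two success probabilities in the actual execution then sum to at most $1.04+4n^{-3}<4/3$, so some naming and some pair violate the guarantee. □

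## E PROOF OF PROPOSITION 4.3

Let $k=\lfloor\ln n/(2c\ln(3\lambda))\rfloor$ and $\theta=(3\lambda)^{-k}$. The size $|N_i(v)|$ is stochastically dominated by the total size $Z_i$ of generations $0,\dots,i$ of a branching process with $\mathrm{Bin}(n,\lambda/n)$ offspring.

The quantities $\psi_i=\ln\mathbb Ee^{\theta Z_i}$ satisfy $\psi_0=\theta$ and $\psi_{i+1}\le\theta+\lambda(e^{\psi_i}-1)$. By induction, $\psi_i\le(3\lambda)^i\theta\le1$ for $i\le k$. Markov's inequality gives $\mathbb P(Z_k\ge3\ln n/\theta)\le en^{-3}$. Thus w.h.p. every ball $N_k(v)$ has at most $3n^{1/(2c)}\ln n\le n^{1/c}$ nodes.

Also, for fixed $\lambda>1$, the largest finite distance in $G$ is $O_\lambda(\ln n)$ w.h.p. (Riordan and Wormald, 2010). It is therefore at most $C_\lambda c(k+1)$ for a constant $C_\lambda\ge1$.

Fix a graph with both properties and a connected pair $u\ne v$. A set of rate $\frac12n^{-1/c}$ contains $u$ and no other node of $N_k(v)$ with probability at least $n^{-1/c}/4$. Some sampled set does so with probability at least $1-n^{-6}$. For that set, $x_u(S)=0$ and $x_v(S)\ge\min\{d(u,v),k+1\}$. Hence
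$$\hat d(u,v)\ge\frac{\min\{d(u,v),k+1\}}{\kappa}\ge\frac{d(u,v)}{C_\lambda\kappa c}.$$
A union bound over pairs completes the proof. □
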